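\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dett}{\det\nolimits_2}

\title{Polynomial Gaussian realizations of the hyperbolic-type point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the hyperbolic-type point process with magnetic field $\nu$ and Landau level $m$ is the zero set of a random holomorphic function whose values are polynomials of degree at most $d$ in countably many Gaussian variables. With no symmetry imposed on the function, we prove that the intensity $2(\nu-m)-1$ must be an integer not exceeding $d$. At the lowest level this condition is also sufficient: Krishnapur's determinants have the least possible degree, and they have no polynomial substitute at non-integer intensities. For homogeneous polynomials in complex Gaussian variables (without conjugates) we also exclude all higher levels. Indeed, among the determinantal processes in the disc with a smooth M\"obius-invariant reproducing kernel, such polynomials realize only those of Peres--Vir\'ag and of Krishnapur.
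\end{abstract}
\maketitle

\section{Introduction}
Determinantal processes and zeros of Gaussian analytic functions are two basic sources of repulsive point processes (\cite{HKPV}), and they rarely meet. Peres and Vir\'ag discovered that the zeros of a power series with independent standard complex Gaussian coefficients are determinantal, with the Bergman kernel of the disc (\cite{PV}). Krishnapur replaced the coefficients by $n\times n$ Gaussian matrices and took the determinant. He obtained the weighted Bergman process whose intensity, with respect to the normalized hyperbolic area, is $n$ (\cite{Kri2}). His function is a homogeneous polynomial of degree $n$ in independent Gaussian analytic functions, an instance of a general construction of invariant zero sets given in \cite{Kri1}.

The hyperbolic-type point processes $\PP^\nu_m$ of Demni and Lazag form a much larger family (\cite{DL}). They are attached to the eigenspaces of the Landau Laplacian of the Poincar\'e disc, and their intensity $\alpha=2(\nu-m)-1$ may be any positive number. The Gaussian examples correspond to $m=0$ and integer $\alpha$. In \cite{DL}, the asymptotics of the Peres--Vir\'ag number variance is extended to all $(\nu,m)$, and the exact law of the number of points in a disc to all $\nu$ when $m=0$. Integer intensities play no special role in these results, and one may wonder whether the Gaussian realization extends as well. The restriction to integers was already pointed out in \cite[Remark 7]{Kri2}. Two recent works bear on the question. Fang, Guo, Hou and Zhou construct, for $m=0$ and every $\alpha>0$, a canonical random analytic function with the required zeros, which agrees with Krishnapur's model at the integers (\cite{FGHZ}). Abreu proves that a non-degenerate Gaussian analytic function whose zeros are determinantal with a Hermitian kernel is the Peres--Vir\'ag series, up to a zero-free factor and a change of variable (\cite{Abr}). This concerns degree one, and requires no invariance of the zeros.

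Here we allow every degree. The function may be any polynomial in infinitely many real or complex Gaussian variables, and it need not transform in any way under the M\"obius group. Our main result (Theorem \ref{teo1}) says that if such a function has degree at most $d$ and realizes $\PP^\nu_m$, then $\alpha$ is an integer and $d\geq\alpha$. For $m=0$ this is sharp and answers the question completely. The proof first shows that the regularized Blaschke product of the configuration is a limit in law of moduli of polynomials. Its $L^p$ norm grows like $p^{\alpha/2}$, whereas Lata{\l}a's moment estimates, in the form given by Adamczak and Wolff (\cite{AW}), only allow integer powers of $\sqrt p$. Our second result (Theorem \ref{teo2}) deals with homogeneous polynomials in complex Gaussian variables, a class containing the construction of \cite{Kri1}. We show that the processes of \cite{PV} and \cite{Kri2} are the only ones with a smooth invariant reproducing kernel that this class realizes. The obstruction is now local: at a higher Landau level, three nearby points avoid being collinear, and this conflicts with Berndtsson's complex Pr\'ekopa theorem (\cite{Ber}). One case is left open, namely $m\geq 1$ and integer $\alpha$, for polynomials of degree at least $\alpha$ which are inhomogeneous or involve conjugate variables.

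Section 2 collects the facts on Gaussian polynomials that we need and treats the Ginibre-type point process, for which a variance computation is enough. Section 3 contains the main result. Section 4 is devoted to the higher Landau levels and to the characterization of the weighted Bergman kernels.

\section{Gaussian polynomials and the Ginibre-type point process}
Let $\xi=(\xi_i)_{i\geq1}$ be independent standard complex Gaussian variables, realized as the coordinates of $\C^{\mathbb N}$. We write $L^p$ and $\|\cdot\|_p$ for spaces and norms of random variables. Let $\mathcal P_d$ be the closure in $L^2$ of the complex polynomials of degree at most $d$ in the $\xi_i$ and the $\overline{\xi_i}$, that is, the sum of the Wiener chaoses of orders $0,\dots,d$. Let $\mathcal H_d\subset\mathcal P_d$ be the closure of the homogeneous polynomials of degree $d$ in the $\xi_i$ alone.

\begin{defi}
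Let $F$ be a random holomorphic function on a planar domain, almost surely not identically zero. It is a polynomial Gaussian function of degree at most $d$ if $F(z)\in\mathcal P_d$ for every $z$. It is homogeneous of degree $d$ if $F(z)\in\mathcal H_d$ for every $z$. It realizes a point process $\PP$ if its zeros, counted with multiplicity, have law $\PP$.
\end{defi}

The degree thus refers to $\xi$ and not to $z$. We use two dimension-free inequalities for a real polynomial $P\neq0$ of degree at most $d$ in finitely many Gaussian variables. The first is due to Carbery and Wright (\cite{CW}):
\begin{equation}\label{CW}
\PP(|P|\leq \delta\|P\|_2)\leq C_d\,\delta^{1/d},\qquad \delta>0.
\end{equation}
The second is Theorem 1.3 of \cite{AW}: there are $a_0,\dots,a_d\geq0$, depending on $P$, with $a_0=|\E P|$, such that
\begin{equation}\label{AW}
C_d^{-1}\sum_{k=0}^d a_kp^{k/2}\leq\|P\|_p\leq C_d\sum_{k=0}^d a_kp^{k/2}\qquad\text{for all }p\geq2.
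\end{equation}
Both extend to complex polynomials by taking real and imaginary parts, and \eqref{CW} extends to $\mathcal P_d$ by approximation. In particular, a tight family in $\mathcal P_d$ is bounded in $L^2$.

\begin{lem}\label{lem1}
\begin{enumerate}
\item[(i)] For $P,R\in\mathcal P_d$ with $P\neq0$ and $\|R\|_2\leq\delta\|P\|_2$, $\delta\leq1/2$, one has
\[
\big\|\log|P|-\log\|P\|_2\big\|_2\leq C_d,\qquad \big\|\log|P+R|-\log|P|\big\|_1\leq\omega_d(\delta),
\]
where $\omega_d(\delta)\to0$ as $\delta\to0$.
\item[(ii)] If $P_n\in\mathcal P_d$ and $|P_n|$ converges in law to a positive random variable $Y$, then there is an integer $k\in\{0,\dots,d\}$ such that $\log\|Y\|_p=(k/2)\log p+O(1)$ as $p\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Assume $\|P\|_2=1$. By \eqref{CW} and Markov's inequality, $\log|P|$ has exponential tails depending only on $d$, which gives the first bound. Outside an event of probability $O(\delta^{1/(4d)})$, we have $|P|\geq\delta^{1/4}$ and $|R|\leq\delta^{1/2}$. On that event we use the first bound and the Cauchy--Schwarz inequality.

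(ii) We may assume that each $P_n$ involves finitely many variables. The sequence is bounded in $L^2$, so the coefficients $a_k(P_n)$ in \eqref{AW} are bounded, and they converge along a subsequence. All the moments of $P_n$ are then bounded, whence $\|P_n\|_p\to\|Y\|_p$. Thus $Y$ satisfies \eqref{AW} with the limiting coefficients, and $k$ is the largest index of a non-zero one.
\end{proof}

A polynomial Gaussian function $F$ is almost surely bounded on compact sets. By tightness $\|F(z)\|_2$ is locally bounded, and Cauchy's formula shows that $z\mapsto F(z)$ is holomorphic with values in $L^2$. If $F$ realizes a process without fixed atoms, then $\|F(z)\|_2$ is moreover positive for every $z$.

The Ginibre-type point process at level $n$ has kernel $e^{z\overline w}L_n(|z-w|^2)$ with respect to $e^{-|z|^2}dz/\pi$, where $L_n$ is the Laguerre polynomial and $dz$ the Lebesgue measure (\cite{Shi}). The following observation combines a standard bound for zeros of random functions (see \cite{Sod}) with the Dirichlet-norm asymptotics of the variance (see \cite{RV} for $n=0$).

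\begin{pro}\label{pro1}
No polynomial Gaussian function on $\C$ realizes a Ginibre-type point process.
\end{pro}

\begin{proof}
Suppose that $F$ does, and let $\varphi\in C_c^\infty(\C)$ be real. The sum of $\varphi$ over the zeros is $(2\pi)^{-1}\int\Delta\varphi\log|F|\,dz$. By Lemma \ref{lem1} (i) and Minkowski's inequality, its variance is at most $C(\int|\Delta\varphi|)^2$, and this bound is unchanged when $\varphi$ is replaced by $\varphi(\cdot/R)$. By the reproducing property, the variance for $\varphi(\cdot/R)$ equals
\[
\frac1{2\pi^2}\iint R^2\big(\varphi(z+w/R)-\varphi(z)\big)^2e^{-|w|^2}L_n(|w|^2)^2\,dz\,dw,
\]
which tends to $c_n\int|\nabla\varphi|^2$ with $c_n>0$ as $R\to\infty$. But the inequality $\int|\nabla\varphi|^2\leq C'(\int|\Delta\varphi|)^2$ fails for mollifications of $\log_+(1/|z|)$.
\end{proof}

No such argument can apply in the disc, where some of the processes do admit a realization.

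\section{The hyperbolic-type point process}
Let $\D$ be the unit disc, $D_r=\{|z|<r\}$, and let $N_r$ be the number of points in $D_r$. The measure
\[
\mu(dz)=\frac{dz}{\pi(1-|z|^2)^2}
\]
is invariant under the M\"obius transformations of $\D$. Its image under $z\mapsto t=|z|^2$ is $dt/(1-t)^2$.

\begin{defi}
An invariant kernel is a continuous reproducing kernel $K$ of a non-zero closed subspace $\mathcal A\subset L^2(\D,\mu)$ such that, for every M\"obius transformation $g$,
\[
K(gz,gw)=c_g(z)K(z,w)\overline{c_g(w)}
\]
for some function $c_g$ of modulus one. Its intensity is the constant $\alpha=K(z,z)$. We denote by $\PP_K$ the determinantal process with kernel $K$ and reference measure $\mu$.
\end{defi}

Let $m\geq0$ be an integer and $\alpha=2(\nu-m)-1>0$. Once the weight is absorbed into the kernel, the hyperbolic-type point process $\PP^\nu_m$ of \cite{DL} is given by the invariant kernel
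\begin{equation}\label{ker}
K^\nu_m(z,w)=\alpha\,\frac{(1-|z|^2)^\nu(1-|w|^2)^\nu}{(1-z\overline w)^{2\nu}}\,u^{-m}P_m^{(0,\alpha)}(2u-1),\qquad u=\frac{(1-|z|^2)(1-|w|^2)}{|1-z\overline w|^2},
\end{equation}
where $P_m^{(0,\alpha)}$ is the Jacobi polynomial. Its intensity is $\alpha$.

Fix an invariant kernel $K$ and let $X$ have law $\PP_K$. For a real function $v$, let $T_v$ be the operator on $\mathcal A$ with quadratic form $\int v|\phi|^2d\mu$. If $v\in L^1(\mu)$, then $T_v$ has trace $\alpha\int v\,d\mu$ and trace norm at most $\alpha\int|v|\,d\mu$. If $v\in L^2(\mu)$, then
\[
\|T_v\|_{HS}^2=\iint v(x)v(y)|K(x,y)|^2\mu(dx)\mu(dy)\leq\alpha\int v^2d\mu .
\]
For real compactly supported $\psi\in L^2(\mu)$, the centered statistic $S(\psi)=\sum_{x\in X}\psi(x)-\alpha\int\psi\,d\mu$ has variance $\alpha\int\psi^2d\mu-\|T_\psi\|^2_{HS}$. Hence $S$ extends continuously to $L^2(\mu)$. We set
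\[
\ell_z(x)=\log\left|\frac{z-x}{1-\overline zx}\right|,\qquad U(z)=S(\ell_z),\qquad \Phi(z)=(1-|z|^2)^{-\alpha/2}e^{U(z)}.
\]
The norm of $\ell_z$ in $L^2(\mu)$ is finite and independent of $z$, and the law of the field $U$ is M\"obius-invariant. The field $\Phi$ is the modulus of a regularized Blaschke product. Such products were used in \cite[Theorem 6]{PV} to recover a Gaussian analytic function from its zeros. A polynomial Gaussian function is not determined by its zeros, since it may for instance be multiplied by any non-zero element of $\mathcal P_d$. The next proposition is a substitute for this.

\begin{pro}\label{pro2}
Let $K$ be an invariant kernel, and let $F$ be a polynomial Gaussian function of degree at most $d$ realizing $\PP_K$. Then there are holomorphic maps $Q_n:\D\to\mathcal P_d$, locally bounded in $L^2$ uniformly in $n$, such that $|Q_n|\to\Phi$ in the sense of finite-dimensional distributions. If $F$ is homogeneous, the $Q_n$ may be taken with values in $\mathcal H_{d'}$ for some $d'\leq d$.
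\end{pro}

It leads to our main result.

\begin{teo}\label{teo1}
If a polynomial Gaussian function of degree at most $d$ realizes $\PP^\nu_m$, then
\[
2(\nu-m)-1\in\{1,2,\dots,d\}.
\]
When $m=0$, this condition is also sufficient for the existence of such a function.
\end{teo}

\begin{proof}[Proof of Proposition \ref{pro2}]
Let $X$ be the zero set of $F$, so that $U$ is defined on the Gaussian space.

\emph{Step 1: a bounded harmonic function.} Put
\[
M(z)=\E\log|F(z)|,\qquad h(z)=\log|F(z)|-M(z)-U(z).
\]
By Lemma \ref{lem1} (i), $\sup_z\|h(z)\|_2<\infty$. For $r<1$, the function
\[
H_r(z)=\log|F(z)|-\sum_{x\in X\cap D_r}\ell_z(x)
\]
is almost surely harmonic in $D_r$ and is locally bounded in $L^2$. By the mean value property and Fubini's theorem, it is harmonic as an $L^2$-valued function. In $D_r$, the expectation of the last sum has Laplacian $2\alpha(1-|z|^2)^{-2}$. Therefore $M(z)+(\alpha/2)\log(1-|z|^2)$ is harmonic in $\D$. Moreover $H_r-\E H_r\to h$ in $L^2$, locally uniformly as $r\to1$, so $h$ is harmonic too.

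By Fatou's theorem for bounded harmonic functions with values in a Hilbert space, $h$ has a non-tangential limit $h_*$ in the norm of $L^2$ at some $\zeta\in\partial\D$. Let $g_nz=\zeta(z+r_n)/(1+r_nz)$ with $r_n\uparrow1$. For each $z$, the points $g_nz$ tend to $\zeta$ non-tangentially, so $h(g_nz)\to h_*$. The function $M(g_nz)+(\alpha/2)\log(1-|z|^2)$ is harmonic, because $1-|g_nz|^2=|g_n'(z)|(1-|z|^2)$. Write it as $\operatorname{Re}f_n$ with $f_n$ holomorphic and deterministic, and set $F_n=e^{-f_n}\,F\circ g_n$. Then
\begin{equation}\label{Fn}
\log|F_n(z)|+\frac\alpha2\log(1-|z|^2)=h(g_nz)+U(g_nz).
\end{equation}
The right-hand side is centered. By Lemma \ref{lem1} (i), $(1-|z|^2)^{\alpha/2}\|F_n(z)\|_2$ thus lies between two positive constants.

\emph{Step 2: mixing.} For every square-integrable functional $B$ of the configuration,
\begin{equation}\label{mix}
B(g_n^{-1}X)\longrightarrow\E B(X)\quad\text{weakly in }L^2.
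\end{equation}
This is the usual mixing property (\cite{Sos}), and we recall why it holds. By conditioning on $X$ and by density, it suffices to take $B=\prod_{x\in X}(1-b(x))$ and to test against $A=\prod_{x\in X}(1-a(x))$, where $a,b$ are compactly supported with values in $[0,1]$. Put $b_n=b\circ g_n^{-1}$. For large $n$ the supports of $a$ and $b_n$ are disjoint, and
\[
\E[A(X)B(g_n^{-1}X)]=\det(1-T_a-T_{b_n}),\qquad \E A\,\E B=\det(1-T_a-T_{b_n}+T_aT_{b_n}).
\]
The trace norms of $T_{b_n}$ are bounded. The square of the trace norm of $T_aT_{b_n}$ is at most a constant times $\iint a(x)b_n(y)|K(x,y)|^2\mu(dx)\mu(dy)$, which tends to zero by dominated convergence. This proves \eqref{mix}. Note that $U(g_nz)$ is the functional $U(z)$ evaluated at $g_n^{-1}X$.

\emph{Step 3: removing the random factor $e^{h_*}$.} For a finitely supported $v\in\C^{\mathbb N}$ and a random variable $W$, write $W^v(\xi)=W(\xi+v)$. The law of $\xi+v$ has a square-integrable density with respect to that of $\xi$. So $W\mapsto W^v$ is bounded from $L^2$ to $L^1$, and it preserves weak convergence. The real directional derivative $\partial_v$ is bounded on $\mathcal P_d$, as one sees on Hermite expansions. It maps $\mathcal H_k$ to $\mathcal H_{k-1}$, and
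\[
P^{tv}=\sum_{i=0}^d\frac{t^i}{i!}\,\partial_v^iP,\qquad P\in\mathcal P_d,\ t\in\mathbb R.
\]

Let $j$ be the largest integer such that $\limsup_n\|\partial_v^jF_n(z_0)\|_2>0$ for some finitely supported $v$ and some $z_0\in\D$. By Step 1 it exists, and $0\leq j\leq d$. Fix such $v$ and $z_0$, put $R_n=\partial_v^jF_n/j!$, and pass to a subsequence along which $\|R_n(z_0)\|_2$ is bounded away from zero. By the maximality of $j$ and polarization, every mixed directional derivative of $F_n(z)$ of order greater than $j$ tends to zero in $L^2$. Consequently, for all $z\in\D$, all finitely supported $w$ and all $t\geq1$,
\begin{equation}\label{shift}
\lim_n\|R_n(z)^w-R_n(z)\|_2=0,\qquad \limsup_n\|t^{-j}F_n(z)^{tv}-R_n(z)\|_2\leq\frac{C_z}{t}.
\end{equation}

By Lemma \ref{lem1} (i), we may also assume that $\log|R_n(z_0)|$ has a weak limit $\beta$ in $L^2$. The same lemma and the first part of \eqref{shift} give $\beta^w=\beta$ for all finitely supported $w$. Then $\E[\beta\mid\xi_1,\dots,\xi_k]$ is a translation-invariant function on $\C^k$ for every $k$, so $\beta$ is constant. Put $c=\beta+(\alpha/2)\log(1-|z_0|^2)$.

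Now shift \eqref{Fn} by $tv$. Since $U(g_nz_0)\to0$ weakly by \eqref{mix}, we get for fixed $t$
\[
\log|t^{-j}F_n(z_0)^{tv}|-\log|R_n(z_0)|\longrightarrow h_*^{tv}-j\log t-c\quad\text{weakly in }L^1.
\]
The norm is weakly lower semicontinuous. So Lemma \ref{lem1} (i) and the second part of \eqref{shift} imply
\begin{equation}\label{const}
\|h_*^{tv}-j\log t-c\|_1\longrightarrow0,\qquad t\to\infty.
\end{equation}
Finally, for any $z$,
\[
|t^{-j}F_n(z)^{tv}|=\exp\big(h(g_nz)^{tv}-j\log t\big)\cdot(1-|z|^2)^{-\alpha/2}\exp\big(U(g_nz)^{tv}\big).
\]
Let $n\to\infty$ and then $t\to\infty$. The first factor on the right tends to $e^c$ in probability, by \eqref{const}. For each fixed $t$, the remaining factor converges to $\Phi$ in finite-dimensional distributions: apply \eqref{mix} to bounded continuous functions of $U(z_1),\dots,U(z_k)$, and shift. By \eqref{shift}, the left-hand side differs from $|R_n(z)|$ by a quantity which tends to zero in probability in the same double limit. Hence $Q_n=e^{-c}R_n$ has all the required properties.
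\end{proof}

To use the proposition we need the moments of $\Phi$. Recall the regularized determinant $\dett(1+T)=\det((1+T)e^{-T})$, which is continuous in the Hilbert--Schmidt norm. Let $\psi\in L^2(\mu)$ be real and bounded outside a compact set, with $e^{p\psi}$ locally integrable for some $p>1$. Then
\begin{equation}\label{Lap}
\E\,e^{S(\psi)}=\dett\big(1+T_{e^\psi-1}\big)\exp\left(\alpha\int(e^\psi-1-\psi)\,d\mu\right).
\end{equation}
Indeed, for $\psi\mathbf 1_{D_r}$ this is the identity $\E\prod_{x\in X}(1+v(x))=\det(1+T_v)$. The right-hand side converges as $r\to1$. It also converges with $p\psi$ in place of $\psi$, which gives uniform integrability on the left. We also need a lower bound for the probability of a large hole.

\begin{lem}\label{lem2}
There is $C=C(\nu,m)$ such that $\PP^\nu_m(N_r=0)\geq\exp\big(-C/(1-r^2)\big)$ for all $r<1$.
\end{lem}

\begin{proof}
Put $s=1/(1-r^2)$ and $T'=T_{\mathbf 1_{D_r}}$, so that the probability is $\det(1-T')$ and $\operatorname{tr}T'\leq\alpha s$. The kernel \eqref{ker} is unchanged by rotations. Hence $\mathcal A$ is the orthogonal sum of its angular Fourier modes $\mathcal A_j$, $j\in\mathbb Z$, and $T'$ preserves each of them. As a function of $z$, the kernel has the form $(1-|z|^2)^{\nu-m}\sum_{k=0}^m\overline z^kf_k(z)$ with $f_k$ holomorphic. It follows that each element of $\mathcal A_j$ can be written
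\[
\phi(\sqrt t\,e^{i\theta})=(1-t)^{\nu-m}\,t^{|j|/2}\,e^{ij\theta}\,q\big(n(1-t)\big),\qquad n=|j|+1,
\]
where $q$ is a polynomial of degree at most $m$. In particular $\dim\mathcal A_j\leq m+1$.

In the variable $y=n(1-t)\in(0,n)$, the measure $|\phi|^2d\mu$ is proportional to
\[
y^{\alpha-1}(1-y/n)^{n-1}|q(y)|^2dy,
\]
and the complement of $D_r$ corresponds to $y\leq n/s$. Normalize $q$ so that its largest coefficient has modulus one. Since $(1-y/n)^{n-1}\leq e^{1-y}$, the total mass is at most $C$. Let $\delta=\min(1/2,n/s)$. On $(0,\delta)$ we have $(1-y/n)^{n-1}\geq1/2$. Rescaling to $(0,1)$ and using the equivalence of norms on polynomials of degree at most $m$, we see that the mass of $(0,\delta)$ is at least $c\,\delta^{\alpha+2m}$. So every eigenvalue $\lambda$ of $T'$ on $\mathcal A_j$ satisfies
\[
-\log(1-\lambda)\leq C+C\log_+(s/n).
\]
At most $2\alpha s$ eigenvalues of $T'$ exceed $1/2$. Their contribution to $-\log\det(1-T')$ is therefore at most $Cs+C\sum_{n\leq s}\log(s/n)=O(s)$. The other eigenvalues contribute at most $2\operatorname{tr}T'\leq2\alpha s$.
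\end{proof}

\begin{proof}[Proof of Theorem \ref{teo1}]
Let $s\geq2$ and apply \eqref{Lap} to $\psi=2s\ell_0=s\log t$, where $t=|x|^2$. An integration by parts gives
\[
\int_0^1\frac{t^s-1-s\log t}{(1-t)^2}\,dt=s\int_0^1\frac{1-t^s}{1-t}\,dt=s\log s+O(s).
\]
If $\lambda_1\geq\lambda_2\geq\dots$ are the eigenvalues of $T=T_{1-t^s}$, we thus have
\begin{equation}\label{mom}
\log\E\,\Phi(0)^{2s}=\alpha s\log s+O(s)-\sum_k\big(-\log(1-\lambda_k)-\lambda_k\big).
\end{equation}
The terms of the last sum are non-negative, and we claim that the sum is $O(s)$. First,
\[
\sum_k\lambda_k^2\leq\alpha\int_0^1\frac{\min(1,s(1-t))^2}{(1-t)^2}\,dt\leq2\alpha s.
\]
So the eigenvalues $\lambda_k\leq1/2$ contribute $O(s)$, and there are at most $8\alpha s$ others. Take $r^2=1-1/s$, and let $\lambda'_1\geq\lambda_2'\geq\dots$ be the eigenvalues of $T'=T_{\mathbf 1_{D_r}}$. Outside $D_r$ we have $t^s\geq1/4$. Hence $1-T\geq(1-T')/4$, and the min-max principle gives $1-\lambda_k\geq(1-\lambda_k')/4$. The eigenvalues above $1/2$ therefore contribute at most
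\[
8\alpha s\log4-\log\PP^\nu_m(N_r=0),
\]
which is $O(s)$ by Lemma \ref{lem2}. This proves the claim, and \eqref{mom} becomes
\[
\log\|\Phi(0)\|_p=\frac\alpha2\log p+O(1),\qquad p\to\infty.
\]
If $\PP_m^\nu$ has a realization of degree at most $d$, then $\Phi(0)$ is the limit in law of $|Q_n(0)|$ by Proposition \ref{pro2}. By Lemma \ref{lem1} (ii), the positive number $\alpha$ is an integer not exceeding $d$.

Conversely, let $n=2\nu-1$ be a positive integer, and let $G_0,G_1,\dots$ be independent $n\times n$ matrices with independent standard complex Gaussian entries. The function $\det(\sum_kG_kz^k)$ takes its values in $\mathcal H_n$, and it realizes $\PP^\nu_0$ by \cite[Theorem 4]{Kri2}.
\end{proof}

\begin{rem}
Formula \eqref{ker} entered the necessity part only through Lemma \ref{lem2}. The conclusion $\alpha\in\{1,\dots,d\}$ thus holds for every invariant kernel such that $-\log\PP_K(N_r=0)=O(1/(1-r))$.
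\end{rem}

\begin{rem}[Contraction]
The Ginibre-type point processes are scaling limits of the $\PP^\nu_m$ as $\nu\to\infty$ (\cite{DL}). The lower bound on the degree diverges in this limit, in agreement with Proposition \ref{pro1}.
\end{rem}

\section{The weighted Bergman kernel and the higher hyperbolic Landau levels}
When $2\nu$ is an integer, every level has an integer intensity and Theorem \ref{teo1} only bounds the degree. For homogeneous functions we can decide all cases, and not only within the family \eqref{ker}.

\begin{teo}\label{teo2}
Let $K$ be an invariant kernel of class $C^\infty$. Then $\PP_K$ is realized by a homogeneous polynomial Gaussian function of degree $d$ if and only if $\PP_K=\PP^\nu_0$ with $2\nu-1\in\{1,\dots,d\}$. In particular, for $m\geq1$ no homogeneous polynomial Gaussian function realizes $\PP^\nu_m$.
\end{teo}

Throughout this section $K$ is a smooth invariant kernel. The map $z\mapsto k_z=K(\cdot,z)$ is then smooth with values in $\mathcal A$, and $\phi(z)=\langle\phi,k_z\rangle$. Let
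\[
J:\mathcal A\to\operatorname{span}(p_1,p_2,p_3),\qquad p_1(x)=1,\quad p_2(x)=x,\quad p_3(x)=\overline x,
\]
send a function to its first-order Taylor polynomial at the origin. The first lemma reduces the case of a non-surjective $J$ to holomorphic kernels, whose classification goes back to \cite[Theorem 3.0.5]{Kri1}.

\begin{lem}\label{lem3}
If $J$ is not onto, then $\PP_K=\PP_0^\nu$ with $2\nu-1=\alpha$.
\end{lem}

\begin{proof}
Let $v_1(z)$ and $v_2(z)$ be the components of $\partial k_z$ and $\overline\partial k_z$ orthogonal to $k_z$. The functions $c_g$ are smooth, since $K$ does not vanish near the diagonal. By invariance, there are unitary operators $V_g$ on $\mathcal A$ with $k_{gz}=\overline{c_g(z)}V_gk_z$. Differentiating,
\[
g'(z)\,v_1(gz)=\overline{c_g(z)}\,V_gv_1(z),\qquad \overline{g'(z)}\,v_2(gz)=\overline{c_g(z)}\,V_gv_2(z).
\]
Taking rotations for $g$ shows that $v_1(0)\perp v_2(0)$. If $J$ is not onto, then $k_0,v_1(0),v_2(0)$ are linearly dependent, so one of the last two vanishes. Replacing $K$ by $\overline K$ does not change the process, so we may assume $v_1(0)=0$. Then $v_1\equiv0$, and $\|v_2(z)\|^2=\alpha b(1-|z|^2)^{-2}$ for a constant $b$.

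Thus $\partial k_z=\beta(z)k_z$ with $\beta$ smooth. If $\chi$ is a smooth solution of $\partial\chi=\beta$ in $\D$, then $e^{-\chi(z)}k_z$ is antiholomorphic. Hence $L(z,w)=e^{-\overline{\chi(z)}}K(z,w)e^{-\chi(w)}$ is holomorphic in $z$ and antiholomorphic in $w$, and
\[
\partial\overline\partial\log L(z,z)=\frac{\|v_2(z)\|^2}{\|k_z\|^2}=\frac b{(1-|z|^2)^2}.
\]
So $L(z,z)=|f(z)|^2(1-|z|^2)^{-b}$ with $f$ holomorphic and zero-free, and by polarization $L(z,w)=f(z)\overline{f(w)}(1-z\overline w)^{-b}$. Since $K(z,z)=\alpha$, the kernel $K$ coincides, up to conjugation by a function of modulus one, with
\[
\alpha(1-|z|^2)^{b/2}(1-|w|^2)^{b/2}(1-z\overline w)^{-b}.
\]
The identity $\int|K(0,w)|^2\mu(dw)=\alpha$ forces $b=\alpha+1$.
\end{proof}

When $J$ is onto, we look at negative moments of $\Phi$ at three nearby points. For $2/3<\sigma<1$, distinct $z_1,z_2,z_3\in\D$ and a triple $a=(a_1,a_2,a_3)$ of distinct complex numbers, set
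\[
Z_\sigma(z_1,z_2,z_3)=\E\prod_{i=1}^3\Phi(z_i)^{-2\sigma},\qquad W_a(y)=\prod_{i=1}^3|y-a_i|^{-2\sigma},
\]
\[
\Gamma_\sigma(a)=\det\left(\frac1\pi\int_\C p_k\overline{p_l}\,W_a\,dy\right)_{1\leq k,l\leq3}.
\]
The integrals converge because $\sigma<1$ and $6\sigma>4$, and $\Gamma_\sigma$ is positive and continuous.

\begin{lem}\label{lem4}
If $J$ is onto, there is a constant $c_\sigma\in(0,\infty)$ such that
\[
\lim_{\varepsilon\to0}\varepsilon^{18\sigma-10}Z_\sigma(\varepsilon a)=c_\sigma\Gamma_\sigma(a),
\]
uniformly on compact sets of distinct triples.
\end{lem}

\begin{proof}
All the limits below remain valid if $a$ depends on $\varepsilon$ and converges to a distinct triple, which gives the uniformity. Put $s=3\sigma\in(2,3)$, $\psi_\varepsilon=-2\sigma\sum_i\ell_{\varepsilon a_i}$ and $w_\varepsilon=e^{\psi_\varepsilon}\geq1$. Then $Z_\sigma(\varepsilon a)\sim\E e^{S(\psi_\varepsilon)}$, and $w_\varepsilon\to w_0=|x|^{-2s}$ pointwise on $\D\setminus\{0\}$.

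Let $K'$ be the reproducing kernel of $\ker J$. By Taylor's formula, $K'(x,x)\leq C|x|^4$ on $D_{1/2}$. The function $\alpha-K'(x,x)$ is non-negative and has integral $3$. Write
\[
1+T_{w_\varepsilon-1}=\begin{pmatrix}A_\varepsilon&B_\varepsilon^*\\ B_\varepsilon&E_\varepsilon\end{pmatrix}\quad\text{on}\quad(\ker J)^\perp\oplus\ker J.
\]
Here $E_\varepsilon\geq1$ and $\operatorname{tr}(A_\varepsilon-1)=\int(w_\varepsilon-1)(\alpha-K'(x,x))\,d\mu$. Formula \eqref{Lap} and the Schur complement formula give
\begin{equation}\label{Schur}
\E e^{S(\psi_\varepsilon)}=\det\big(A_\varepsilon-B_\varepsilon^*E_\varepsilon^{-1}B_\varepsilon\big)\,\dett(E_\varepsilon)\,\exp\int\big[(w_\varepsilon-1)K'(x,x)-\alpha\psi_\varepsilon\big]d\mu.
\end{equation}

We first treat the last two factors. Let $R=2\max|a_i|$. The integral of $|x|^4w_\varepsilon$ over $D_{R\varepsilon}$ is $O(\varepsilon^{6-2s})$, and $w_\varepsilon\leq C|x|^{-2s}$ outside that disc. As $s<3$, it follows that
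\begin{equation}\label{L1}
|x|^4w_\varepsilon\longrightarrow|x|^{4-2s}\quad\text{in }L^1(D_{1/2},\mu).
\end{equation}
Likewise $\psi_\varepsilon\to\log w_0$ in this space. Outside $D_{1/2}$ we have $0\leq\psi_\varepsilon\leq w_\varepsilon-1\leq C(1-|x|^2)$ for small $\varepsilon$. Thus the part of $E_\varepsilon-1$ coming from $D_{1/2}$ converges in trace norm, and the remaining part converges in Hilbert--Schmidt norm. The limit is a non-negative operator independent of $a$, so $\dett(E_\varepsilon)$ has a positive limit independent of $a$. The integral in \eqref{Schur} also has a finite limit independent of $a$. On $D_{1/2}$ this follows from the $L^1$ convergences just stated, and outside the integrand is dominated by $C(1-|x|^2)^2+C(\alpha-K'(x,x))$.

For the first factor, let $e_1,e_2,e_3$ be the basis of $(\ker J)^\perp$ with $Je_k=p_k$. Put $\tilde e_k=\varepsilon^{s-1-n_k}e_k$, where $(n_1,n_2,n_3)=(0,1,1)$. On $D_{1/2}$ we have $|e_k(x)|\leq C|x|^{n_k}$, and $\varepsilon^{2s}w_\varepsilon(\varepsilon y)$ tends to $W_a(y)$ and is bounded by $CW_a(y)$. The substitution $x=\varepsilon y$ therefore gives
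\[
\langle A_\varepsilon\tilde e_k,\tilde e_l\rangle=\int\tilde e_k\overline{\tilde e_l}\,w_\varepsilon\,d\mu\longrightarrow\frac1\pi\int_\C p_k\overline{p_l}\,W_a\,dy,
\]
the complement of $D_{1/2}$ contributing $O(\varepsilon^{2s-4})$. Next, let $\phi\in\ker J$ be a unit vector and $0<\delta<1/2$. Splitting the integral at $|x|=\delta$ and using the Cauchy--Schwarz inequality, we get for small $\varepsilon$
\[
|\langle B_\varepsilon\tilde e_k,\phi\rangle|=\left|\int\tilde e_k\overline\phi\,w_\varepsilon\,d\mu\right|\leq C\left(\int_{D_\delta}|x|^4w_\varepsilon\,d\mu\right)^{1/2}+C_\delta\,\varepsilon^{s-2}.
\]
Letting $\varepsilon\to0$ and then $\delta\to0$, we deduce from \eqref{L1} that $\|B_\varepsilon\tilde e_k\|\to0$. Since $2\sum_k(s-1-n_k)=6s-10$, we conclude that
\[
\varepsilon^{6s-10}\det\big(A_\varepsilon-B_\varepsilon^*E_\varepsilon^{-1}B_\varepsilon\big)\longrightarrow\frac{\Gamma_\sigma(a)}{\det(\langle e_k,e_l\rangle)}.\qedhere
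\]
\end{proof}

The last ingredient is Berndtsson's theorem (\cite[Theorem 1.2]{Ber}). If $\varphi(z,\xi)$ is plurisubharmonic on $\D\times\C^N$ and $\varphi(z,e^{i\theta}\xi)=\varphi(z,\xi)$ for all real $\theta$, then
\[
z\mapsto-\log\int_{\C^N}e^{-\varphi(z,\xi)}d\xi
\]
is subharmonic. This is where homogeneity is used.

\begin{proof}[Proof of Theorem \ref{teo2}]
For sufficiency, multiply Krishnapur's determinant of size $2\nu-1$ by $\xi_1^{d-2\nu+1}$.

Now let $\PP_K$ have a homogeneous realization of degree $d$. By Lemma \ref{lem3} and Theorem \ref{teo1}, it is enough to prove that $J$ is not onto. Take the maps $Q_n:\D\to\mathcal H_{d'}$ of Proposition \ref{pro2}. We replace $Q_n$ by its conditional expectation given $\xi_1,\dots,\xi_N$, with $N=N(n)$ so large that the $L^2$ error is at most $1/n$ on $D_{1-1/n}$. This preserves the conclusions of the proposition, and $Q_n$ is now a homogeneous polynomial on $\C^N$ with coefficients holomorphic in $z$. Fix distinct $z_1,z_2\in\D$ and $0<\eta<1$. The function
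\[
\varphi(z,\xi)=|\xi|^2+\sigma\log\big(\eta+|Q_n(z_1)Q_n(z_2)Q_n(z)|^2\big)
\]
satisfies Berndtsson's hypotheses. Hence
\[
z\mapsto-\log\E\big[(\eta+|Q_n(z_1)Q_n(z_2)Q_n(z)|^2)^{-\sigma}\big]
\]
is subharmonic. It is at least $\sigma\log\eta$. By Jensen's inequality and the $L^2$ bounds on $Q_n$, it is locally bounded above, uniformly in $n$ and $\eta$. We let $n\to\infty$ by dominated convergence, and then $\eta\downarrow0$ by monotone convergence. This shows that $-\log Z_\sigma(z_1,z_2,\cdot)$ satisfies the sub-mean value inequality on every closed disc in $\D\setminus\{z_1,z_2\}$.

Suppose that $J$ is onto. Take $z_1=0$, $z_2=\varepsilon$ and the disc of center $3\varepsilon$ and radius $\varepsilon$. As $\varepsilon\to0$, Lemma \ref{lem4} gives
\begin{equation}\label{sub}
\log\Gamma_\sigma(0,1,3)\geq\frac1{2\pi}\int_0^{2\pi}\log\Gamma_\sigma(0,1,3+e^{i\theta})\,d\theta,\qquad \frac23<\sigma<1.
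\end{equation}
We show that this fails for $\sigma$ close to $1$. As $\sigma\to1$,
\[
\frac{1-\sigma}\pi\int_\C p_k\overline{p_l}\,W_a\,dy\longrightarrow\sum_{i=1}^3p_k(a_i)\overline{p_l(a_i)}\prod_{i'\neq i}|a_i-a_{i'}|^{-2}.
\]
For $a=(0,1,3)$ the limiting matrix is singular, because $p_2=p_3$ on the real line. Therefore
\begin{equation}\label{col}
(1-\sigma)^3\,\Gamma_\sigma(0,1,3)\longrightarrow0.
\end{equation}
For $a=(0,1,3+e^{i\theta})$ we use Andr\'eief's identity
\[
\Gamma_\sigma(a)=\frac1{6\pi^3}\int_{\C^3}|\det(p_k(y_i))|^2\prod_{i=1}^3W_a(y_i)\,dy_i .
\]
Restrict the integral to $|y_i-a_i|<1$, where $W_a(y_i)\geq c|y_i-a_i|^{-2\sigma}$ with an absolute constant $c>0$. The determinant is real-affine in each $y_i$, so its average against these radial weights is its value at $a$, which has modulus $2|\sin\theta|$. By Jensen's inequality,
\[
(1-\sigma)^3\,\Gamma_\sigma(0,1,3+e^{i\theta})\geq c'\sin^2\theta,
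\]
with $c'>0$ independent of $\sigma$ and $\theta$. Since $\log|\sin\theta|$ is integrable, this bound and \eqref{col} contradict \eqref{sub}. So $J$ is not onto.

It remains to check that $\PP^\nu_m$ is not a weighted Bergman process when $m\geq1$. The Jacobi polynomial in \eqref{ker} then has a zero in $(-1,1)$, so $K^\nu_m$ vanishes somewhere, whereas no kernel $K_0^{\nu'}$ does. The modulus of a continuous Hermitian kernel is determined by the first two correlation functions, so the processes differ.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Abr} L. D. Abreu, Rigidity of the Peres--Vir\'ag class. arXiv:2611.03118.
\bibitem{AW} R. Adamczak, P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162 (2015). arXiv:1304.1826.
\bibitem{Ber} B. Berndtsson, Subharmonicity properties of the Bergman kernel and some other functions associated to pseudoconvex domains. \emph{Ann. Inst. Fourier} 56 (2006). arXiv:math/0505469.
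\bibitem{CW} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.
\bibitem{DL} N. Demni, P. Lazag, The hyperbolic-type point process. arXiv:1712.04824.
\bibitem{FGHZ} X. Fang, F. Guo, S. Hou, Q. Zhou, Canonical analytic realizations of hyperbolic determinantal processes. arXiv:2609.15506.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, \emph{Zeros of Gaussian analytic functions and determinantal point processes}. University Lecture Series 51, Amer. Math. Soc., 2009.
\bibitem{Kri1} M. Krishnapur, \emph{Zeros of random analytic functions}. Ph.D. thesis, Berkeley, 2006. arXiv:math/0607504.
\bibitem{Kri2} M. Krishnapur, From random matrices to random analytic functions. \emph{Ann. Probab.} 37 (2009). arXiv:0711.1378.
\bibitem{PV} Y. Peres, B. Vir\'ag, Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. \emph{Acta Math.} 194 (2005), 1--35.
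\bibitem{RV} B. Rider, B. Vir\'ag, Complex determinantal processes and $H^1$ noise. \emph{Electron. J. Probab.} 12 (2007). arXiv:math/0608785.
\bibitem{Shi} T. Shirai, Ginibre-type point processes and their asymptotic behavior. \emph{J. Math. Soc. Japan} 67 (2015), 763--787.
\bibitem{Sod} M. Sodin, Zeros of Gaussian analytic functions. \emph{Math. Res. Lett.} 7 (2000), 371--381.
\bibitem{Sos} A. Soshnikov, Determinantal random point fields. \emph{Russian Math. Surveys} 55 (2000), 923--975.
\end{thebibliography}

\end{document}
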